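# A Square-Root Barrier for Competitive Policy Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much accuracy is lost when the gradient dominance condition behind policy gradient methods holds only up to an additive error $\varepsilon$. A single agent loses $O(\varepsilon)$. In a zero-sum game, an $O(\varepsilon)$-equilibrium still exists and is easy to verify, but the two-timescale method of Daskalakis, Foster and Golowich is only guaranteed to reach error $O(\sqrt\varepsilon)$. We show that the square root is unavoidable. Every algorithm, even a centralized one with exact gradients, needs $\exp(k^{\Omega(1)})$ queries to reach error $\sqrt\varepsilon/k$, or merely to estimate the value of the game to that accuracy. The barrier persists in stochastic games with parameterized policies.

## 1 Introduction

Global guarantees for policy gradient methods usually rest on *gradient dominance*: a policy that admits little first-order improvement is nearly optimal. Under forced exploration or function approximation, this property is typically established only up to an additive error $\varepsilon$ (Agarwal et al., 2021; Bhandari and Russo, 2019; Yuan et al., 2022). For a single agent the error is benign, and simply adds $O(\varepsilon)$ to the final suboptimality.

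Daskalakis, Foster and Golowich (2020) extended this approach to competitive reinforcement learning. Their general theorem concerns minimax problems in which the two players satisfy gradient dominance with errors $\varepsilon_x$ and $\varepsilon_y$. It bounds the limiting error of two-timescale gradient descent-ascent by $O(\varepsilon_x+\sqrt{\varepsilon_y})$. The square root is the reason that their fast player explores at the square of the slow player's rate.

One might expect the square root to be an artifact of the algorithm or its analysis, because Brouwer's theorem gives an equilibrium with error $O(\varepsilon_x+\varepsilon_y)$. The distinction matters most under function approximation, where the error is a property of the policy class and cannot be tuned away.

We show that the square root is intrinsic. If both errors equal $\varepsilon$, then accuracy $O(\sqrt\varepsilon)$ takes polynomially many queries, while accuracy $\varepsilon^{1/2+\alpha}$ takes $\exp(\varepsilon^{-\Omega(\alpha)})$ queries for every $\alpha\in(0,1/2]$. To our knowledge, this is the first superpolynomial lower bound for approximately gradient-dominated games at an accuracy where equilibria are guaranteed to exist.

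The proof is a reduction from the problem of finding stationary points in *unstructured* minimax optimization, recently shown to be hard by Bernasconi et al. (2026). Our contribution is to embed that problem in a game where each player, taken alone, faces an easy global optimization problem.

## 2 Preliminaries

Let $\mathcal X,\mathcal Y$ be compact convex sets. The min-player chooses $x\in\mathcal X$, the max-player chooses $y\in\mathcal Y$, and the payoff is $f(x,y)$. In reinforcement learning, $f(x,y)$ is the value of a pair of parameterized policies $(\pi_x,\pi_y)$.

**Minimax value.** Write $\Phi(x)=\max_y f(x,y)$ and $\Psi(y)=\min_x f(x,y)$. The *value* is $\min\Phi$, and the *error* of $x$ is $\Phi(x)-\min\Phi$. For every $y$, the error is at most the *duality gap* $\Phi(x)-\Psi(y)$. The two players' *suboptimalities* at $(x,y)$ are $f(x,y)-\Psi(y)$ and $\Phi(x)-f(x,y)$.

**First-order gaps.** Define
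$$
G_x=\max_{\bar x\in\mathcal X}\langle\nabla_xf(x,y),x-\bar x\rangle,\qquad
G_y=\max_{\bar y\in\mathcal Y}\langle\nabla_yf(x,y),\bar y-y\rangle .
$$
These gaps are nonnegative and add over the factors of a product domain. On a ball of radius $R$ centered at the origin, $G_x=R\|\nabla_xf\|+\langle\nabla_xf,x\rangle$.

**Additional notation.** Norms are Euclidean, balls are centered at the origin, and $\hat s=s/\|s\|$. A function is $L$-smooth if its gradient is $L$-Lipschitz. A *query* returns the exact value and gradient of $f$ at one point. Computation between queries is free.

## 3 Approximate Gradient Dominance

**Definition 1.** Let $\mathcal X,\mathcal Y$ have diameter at most 1. A 1-Lipschitz, 1-smooth function $f$ is *$(\varepsilon_x,\varepsilon_y)$-dominated* if, at every $(x,y)\in\mathcal X\times\mathcal Y$,
$$
f(x,y)-\Psi(y)\le G_x+\varepsilon_x,\qquad \Phi(x)-f(x,y)\le G_y+\varepsilon_y .
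$$
It is *$\varepsilon$-dominated* if this holds with $\varepsilon_x=\varepsilon_y=\varepsilon$.

This is the two-sided condition of Daskalakis et al. (2020, Theorem 2) with all other constants set to one. Convex-concave functions satisfy the two inequalities with $\varepsilon=0$. The next proposition records what standard methods achieve.

**Proposition 1.** *Let $f$ be $(\varepsilon_x,\varepsilon_y)$-dominated and let $\delta\in(0,1]$.*

1. *Some pair has duality gap at most $\varepsilon_x+\varepsilon_y$.*
2. *Against any fixed $y$, an $(\varepsilon_x+\delta)$-best response can be found with $O(\delta^{-2})$ queries. The analogous statement holds for the max-player.*
3. *If $\delta\ge\min\{\varepsilon_x,\varepsilon_y\}$, a pair with duality gap at most $\varepsilon_x+\varepsilon_y+6\sqrt\delta$ can be found with $\mathrm{poly}(1/\delta)$ queries.*

**Our question: Is the square root necessary?** In an $\varepsilon$-dominated game, a $2\varepsilon$-equilibrium exists, and the duality gap of any candidate can be evaluated efficiently to within $O(\varepsilon)$. Yet part 3 only reaches $O(\sqrt\varepsilon)$.

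> *Can any efficient algorithm make the error scale linearly in $\varepsilon$, as it does for a single agent?*

**Challenges in proving a lower bound.** General hardness results do not answer this question. Scaling an arbitrary bounded smooth game by $O(\varepsilon)$ makes it $\varepsilon$-dominated, but also makes every point an $O(\varepsilon)$-equilibrium. A hard instance needs payoffs much larger than $\varepsilon$. At that scale, neither player may have a suboptimal local minimum, saddle point or plateau, whatever the opponent plays. This must hold even in regions that no efficient algorithm visits.

## 4 Main Result

**Theorem 1.** *There are absolute constants $c,k_0>0$ such that the following holds. Let $k\ge k_0$, $0<\varepsilon\le k^{-2}$ and $d\ge k$, and let $\mathcal X=\mathcal Y$ be the ball of diameter 1 in $\mathbb R^d$. Consider either of these tasks:*

1. *output $x\in\mathcal X$ with error at most $\sqrt\varepsilon/k$;*
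2. *output a number within $\sqrt\varepsilon/k$ of the value.*

*Any randomized algorithm that performs the task with probability at least $2/3$ on every $\varepsilon$-dominated $f$ makes at least $\exp(k^c)$ queries in the worst case. The hard instances are 1-Lipschitz and 1-smooth on all of $\mathbb R^{2d}$, and the bound holds even if queries are allowed anywhere.*

We note three consequences.

- **The exponent $1/2$ is optimal.** Taking $k=\varepsilon^{-\alpha}$ shows that error $\varepsilon^{1/2+\alpha}$ costs $\exp(\varepsilon^{-c\alpha})$ queries, already in dimension $\lceil\varepsilon^{-\alpha}\rceil$.
- **The threshold is sharp up to logarithms.** Error $8\sqrt\varepsilon$ is attainable with $\mathrm{poly}(1/\varepsilon)$ queries. Error $\sqrt\varepsilon/\log^{2/c}(1/\varepsilon)$ is not attainable with $\mathrm{poly}(d,1/\varepsilon)$ queries.
- **The barrier is set by the smaller error.** An $\varepsilon$-dominated function is $(\varepsilon_x,\varepsilon_y)$-dominated whenever $\varepsilon\le\min\{\varepsilon_x,\varepsilon_y\}$. So the term $\sqrt{\min\{\varepsilon_x,\varepsilon_y\}}$ in Proposition 1 is tight in the same sense.

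**Overview of techniques.** For a function $g$ on $[-1,1]^n\times[-1,1]^n$, let $\operatorname{res}(a,b)$ be the sum of the two first-order gaps of $g$ at $(a,b)$. We use the following result as a black box.

**Theorem 2** (Bernasconi, Castiglioni, Celli and Hollender, 2026, Theorem 6.1). *There is an absolute constant $C>0$ such that, with $\kappa=n^{-C}$, the following problem requires $\exp(n^{\Omega(1)})$ queries. Given a 1-Lipschitz, 1-smooth function $g:[-1,1]^n\times[-1,1]^n\to[-1,1]$, find $(a,b)$ with $\operatorname{res}(a,b)\le\kappa$.*

We call such a point a *solution* of $g$. We have rescaled their domain $[0,1]^{2n}$. Their proof is a chain of black-box reductions with polynomial overhead from the fixed point problem of Hirsch et al. (1989). That problem is also exponentially hard for randomized algorithms (Babichenko, 2016), so Theorem 2 holds for algorithms that succeed with probability $2/3$.

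The exponent $1/2$ comes from scaling. A 1-smooth bump of width $r$ has height about $r^2$ and slope about $r$. Near one player's best response, such a bump costs that player an additive error of only $r^2$. Meanwhile it gives the other player enough slope to satisfy dominance in a game with payoffs of size $r$. We exploit this in three steps.

1. We perturb the saddle $\frac12\|u\|^2-\frac12\|w\|^2$ by a bounded function so that every near-critical point encodes a solution of $g$.
2. We take a version of matching pennies played on a sphere, which has no approximate equilibrium. We hide each player's suboptimal critical points inside tiny copies of this saddle. Any violation of dominance now encodes a solution of $g$.
3. We give both players a secret action, reached along a random direction $e$. At any point that encodes a solution, a small tilt toward $e$ removes the violation. The game becomes dominated everywhere, but a good strategy must use the secret action.

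The proofs are in Appendices A and B.

## 5 Discussion

### 5.1 Stochastic Games with Parameterized Policies

The barrier already appears in games with one state that stop after one step.

**Corollary 1.** *For every integer $d\ge k_0$ and $0<\varepsilon\le d^{-2}$, there are a finite action set and a smooth policy class $\{\pi_x:x\in\mathbb R^d,\ \|x\|\le1/2\}$ with the following property. Among one-state games with rewards in $[-1,1]$ whose value function $V(\pi_x,\pi_y)$ is $\varepsilon$-dominated, learning a parameter with error at most $\sqrt\varepsilon/d^3$ with probability $2/3$ requires $\exp(d^c)$ episodes. This holds even for a learner that chooses both players' actions.*

The error here is measured within the policy class. The corollary does not concern tabular $\varepsilon$-greedy policies, which have additional structure. It shows that any guarantee beating the square root must use more than gradient dominance.

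### 5.2 Related Work

**Structured minimax problems.** Yang et al. (2020) and Kalogiannis et al. (2025) give algorithms under two-sided Polyak–Łojasiewicz conditions. Anagnostides et al. (2024) obtain a square-root error term under a relaxed Minty condition. Pan and Li (2026) prove polynomial lower bounds under an exact Polyak–Łojasiewicz condition, while Ha (2026) and Mourrat (2026) prove limitations of gradient descent-ascent. Theorem 1 instead concerns which accuracies are efficiently attainable by any method.

**Hardness of minimax optimization.** Daskalakis et al. (2021) proved hardness under joint constraints. Product constraints were handled by Bernasconi and Castiglioni (2026) and Bernasconi et al. (2026). These results make no dominance promise. Lemma 2 borrows an idea from Bernasconi and Castiglioni, who use many copies of a gadget to guess an unknown scalar. In our case the scalar is a Lagrange multiplier. Hiding information along a random direction is a standard device going back to Nemirovski and Yudin (1983).

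**Misspecification.** With misspecified linear features, beating error of order $\sqrt d\,\varepsilon$ can take exponentially many samples (Du et al., 2020; Lattimore et al., 2020). That loss is linear in $\varepsilon$ and affects a single agent. Ours changes the exponent and requires two players.

### 5.3 Future Directions

We do not know whether a sufficiently small constant multiple of $\sqrt\varepsilon$ is already intractable. It would also be useful to know whether the barrier holds for log-linear policies, with $\varepsilon$ measured by the error of compatible function approximation.

## References

- A. Agarwal, S. Kakade, J. Lee, G. Mahajan. On the theory of policy gradient methods. *JMLR*, 2021.
- I. Anagnostides, I. Panageas, G. Farina, T. Sandholm. Optimistic policy gradient in multi-player Markov games with a single controller. *AAAI*, 2024.
- Y. Babichenko. Query complexity of approximate Nash equilibria. *J. ACM*, 2016.
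- M. Bernasconi, M. Castiglioni. The complexity of min-max optimization with product constraints. arXiv:2602.04665, 2026.
- M. Bernasconi, M. Castiglioni, A. Celli, A. Hollender. Min-max optimization requires exponentially many queries. arXiv:2605.13806, 2026.
- J. Bhandari, D. Russo. Global optimality guarantees for policy gradient methods. Preprint, 2019.
- C. Daskalakis, D. Foster, N. Golowich. Independent policy gradient methods for competitive reinforcement learning. *NeurIPS*, 2020. arXiv:2101.04233.
- C. Daskalakis, S. Skoulakis, M. Zampetakis. The complexity of constrained min-max optimization. *STOC*, 2021.
- S. Du, S. Kakade, R. Wang, L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*, 2020.
- J. Ha. Stochastic gradient descent ascent is suboptimal for nonconvex-PŁ min-max games. arXiv:2610.07814, 2026.
- M. Hirsch, C. Papadimitriou, S. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *J. Complexity*, 1989.
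- F. Kalogiannis, E.-V. Vlatakis-Gkaragkounis, I. Gemp, G. Piliouras. Solving zero-sum convex Markov games. arXiv:2506.16120, 2025.
- T. Lattimore, C. Szepesvári, G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020.
- J.-C. Mourrat. PL conditions do not guarantee convergence of gradient descent-ascent dynamics. arXiv:2602.16517, 2026.
- A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- S. Pan, J. Li. Lower bounds for nonconvex-PŁ minimax optimization. arXiv:2608.26799, 2026.
- J. Yang, N. Kiyavash, N. He. Global convergence and variance reduction for a class of nonconvex-nonconcave minimax problems. *NeurIPS*, 2020.
- R. Yuan, R. Gower, A. Lazaric. A general sample complexity analysis of vanilla policy gradient. *AISTATS*, 2022.

## A Proofs from Sections 3–5

### A.1 Additional Notation

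Fix a large $n$, a function $g$ as in Theorem 2, and a scale $0<r\le n^{-C_0}$. The notation $O^*(\cdot)$ hides a fixed polynomial in $n$, independent of $g$, $r$ and $C_0$. The absolute constant $C_0$ is chosen last. Hence every $O^*(r)$ term below may be assumed smaller than any fixed inverse polynomial in $n$.

A map is *tame* if it and its derivative are $O^*(1)$ and its derivative is locally $O^*(1/r)$-Lipschitz. Sums, products and compositions of a bounded number of tame maps are tame.

We use the convex ramp
$$
\psi_r(q)=\begin{cases}0,&q\le0,\\ q^2/(2r),&0\le q\le r,\\ q-r/2,&q\ge r.\end{cases}
$$
The gradient of $\psi_r(\|u\|)$ is $u/\max\{r,\|u\|\}$, which is $(1/r)$-Lipschitz. A tilde marks a variable belonging to the max-player.

### A.2 Proof of Theorem 1

Let $\mathcal T$ be the unit ball of $\mathbb R^n$. For a unit vector $e$, let
$$
\mathcal C_e=\{t\ne0:\langle e,t\rangle\ge\|t\|/2\}.
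$$
Appendix B proves the following.

**Theorem 3.** *There is a product $\mathcal Z$ of three balls of radius 3, of total dimension $O^*(1)$, with the following property. For every unit vector $e\in\mathbb R^n$ and every $v\in\{\pm\frac12\}$, there is a tame game $F(z,t;\tilde z,\tilde t)$, in which both players have strategy set $\mathcal W=\mathcal Z\times\mathcal T$, such that:*

1. *(Dominance.) At every point, each player's suboptimality is $O^*(G+r)$, where $G$ is that player's first-order gap.*
2. *(Value.) The value is $v\pm O^*(r)$. Moreover, $\Phi_F(z,t):=\max_{\tilde z,\tilde t}F\ge1-O^*(r)$ whenever $t\notin\mathcal C_e$.*
3. *(Secrecy.) There are a function $F^{\rm pub}$ and a procedure, both independent of $(e,v)$. Given a point, the procedure makes $O^*(1)$ queries to $g$. It returns the value and gradient of $F^{\rm pub}$ there, and possibly a solution of $g$. If it returns no solution and $t,\tilde t\notin\mathcal C_e$, then $F=F^{\rm pub}$ near that point.*

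**Passing to a ball.** Let $1\le P=O^*(1)$ bound $|F|$, $\|\nabla F\|$ and the factor hidden in part 1. Write $x\in\mathbb R^d$ as four blocks $x_1,\dots,x_4$, corresponding to the factors of $\mathcal W$, followed by unused coordinates. Let $R_j\in\{1,3\}$ be the radii of the factors. Define
$$
\Gamma(x)_j=x_j-\psi_r(\|x_j\|-R_j+r)\,\hat x_j,\qquad
\operatorname{pen}(x)=3P\sum_{j=1}^4\psi_r(\|x_j\|-R_j+2r).
$$
The map $\Gamma$ is tame and 1-Lipschitz, takes values in $\mathcal W$, and moves points of $\mathcal W$ by $O(r)$. The penalty is convex and nonnegative, vanishes at the origin, and is $O^*(r)$ on $\mathcal W$. Consider
$$
\hat F(x,y)=F(\Gamma x;\Gamma y)+\operatorname{pen}(x)-\operatorname{pen}(y)
$$
on balls of radius $\bar R=11P+6$. The min-player's suboptimality in $\hat F$ is at most $\operatorname{pen}(x)$ plus its suboptimality in $F$ at $(\Gamma x,\Gamma y)$. Its first-order gap is $\hat G=\bar R\|\nabla_x\hat F\|+\langle\nabla_x\hat F,x\rangle$.

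Suppose some $\|x_j\|\ge R_j-r$. Then $\|\nabla_x\hat F\|\ge2P$, and convexity of the penalty gives $\langle\nabla_x\hat F,x\rangle\ge\operatorname{pen}(x)-P\bar R$. Hence $\hat G\ge\operatorname{pen}(x)+2P$, which bounds the suboptimality.

Otherwise $\Gamma$ acts as the identity on the four blocks near $x$. These blocks have joint norm at most 6, so $\hat G\ge11P\|\nabla_x\hat F\|$. The diameter of $\mathcal W$ is at most 11. By convexity of the penalty, the first-order gap of $F$ is therefore at most $11\|\nabla_x\hat F\|+\max_{\mathcal W}\operatorname{pen}$. Part 1 now bounds the suboptimality by $\hat G+O^*(r)$.

The same argument applies to the max-player. In addition,
$$
\max_y\hat F(x,y)=\operatorname{pen}(x)+\Phi_F(\Gamma x)\pm O^*(r),
$$
so $\hat F$ has value $v\pm O^*(r)$.

**Scaling.** Set $r=\sqrt\varepsilon$ and
$$
f(x,y)=\frac rQ\,\hat F(2\bar Rx,2\bar Ry).
$$
For a sufficiently large $Q=O^*(1)$, the function $f$ is globally 1-Lipschitz and 1-smooth, satisfies $|f(0,0)|\le1$, and is $r^2$-dominated on the balls of diameter 1.

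Take $n=\lfloor k^{1/C_1}\rfloor$ for a large absolute constant $C_1$. Then $r\le1/k\le n^{-C_0}$, $\dim\mathcal W\le k\le d$, and $Q/k\le1/4$. Accuracy $\sqrt\varepsilon/k$ for $f$ implies accuracy $1/4$ for $\hat F$. By part 2, success in task 1 requires the $t$-block of the output to lie in the cone $\mathcal C_e$. Success in task 2 requires the output to have the sign of $v$.

**Simulation.** Suppose an algorithm performs one of the tasks with $T$ queries. Run it for at most $T$ queries, answering with $F^{\rm pub}$ in place of $F$. This costs $O^*(T)$ queries to $g$. Let $\mathcal E$ be the event that the procedure of part 3 returns a solution during this run.

Draw $e$ and $v$ uniformly and independently of the simulated run. A fixed vector lies in $\mathcal C_e$ with probability at most $\exp(-n/8)$, by the standard spherical cap bound. So with probability at least $1-(2T+1)\exp(-n/8)$, no $t$-block of a query or of the output lies in $\mathcal C_e$.

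If that happens and $\mathcal E$ does not, the simulated run coincides with the run on $f$ that uses the same randomness. In task 1 this run fails. In task 2, the simulated output has the sign of $v$ with probability at most $1/2$. In both cases,
$$
\tfrac23\le\tfrac12+\Pr[\mathcal E]+(2T+1)\exp(-n/8).
$$
Thus either $T=\exp(\Omega(n))$, or $\Pr[\mathcal E]\ge1/12$ for every $g$. In the latter case a constant number of repetitions solves $g$ with probability $2/3$, and Theorem 2 gives $T\ge\exp(n^{\Omega(1)})$. Either way $T\ge\exp(k^c)$. ∎

### A.3 Proofs for Additional Results

**Proof of Proposition 1.** By Brouwer's theorem, the projected gradient descent-ascent map has a fixed point. There $G_x=G_y=0$, which proves part 1.

For part 2, while $G_x>\delta$, move a fraction $\delta$ of the way to the point attaining $G_x$. Each step lowers $f(\cdot,y)$ by at least $\delta^2/2$, and this function varies by at most 1.

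For part 3 we use the inexact proximal point method. By symmetry assume $\varepsilon_y\le\delta$. For an anchor $z\in\mathcal X$, the function $f_z(x,y)=f(x,y)+\|x-z\|^2$ is 1-strongly convex, 3-smooth and 3-Lipschitz in $x$. Its minimizer $x(y)$ is 1-Lipschitz. Hence $\Psi_z(y)=\min_xf_z(x,y)$ has the 2-Lipschitz gradient $\nabla_yf(x(y),y)$.

Given $y$, compute $x$ within $\delta/10$ of $x(y)$ by projected gradient descent. If $G_y(x,y)>\delta$, move $y$ a fraction $\delta/4$ of the way to the point attaining $G_y$, and repeat. Each move raises $\Psi_z$ by at least $0.9\delta^2/4-\delta^2/16\ge\delta^2/8$, so there are at most $8/\delta^2$ moves.

At the end $G_y\le\delta$, and the min-player's gap for $f_z$ is at most $6\|x-x(y)\|\le\delta$. Dominance and the convexity of $f_z(\cdot,y)$ give
$$
\Phi(x)\le f(x,y)+2\delta\le f(z,y)-\|x-z\|^2+3\delta\le\Phi(z)-\|x-z\|^2+3\delta .
$$
If $\|x-z\|^2>4\delta$, restart with anchor $x$. This happens at most $1/\delta$ times. Otherwise $G_x\le\delta+2\|x-z\|\le\delta+4\sqrt\delta$, and the duality gap is at most $\varepsilon_x+\varepsilon_y+6\sqrt\delta$. ∎

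**Proof of Corollary 1.** Under $\pi_x$, let the $j$th coordinate of the action be the average of $L$ independent signs with mean $x_j$, independently over $j$. Take a hard instance $f$ from Theorem 1 with $k=d$, and use the reward $R=f/(4d)$. It is bounded by 1 on $[-1,1]^{2d}$.

The value function $V$ is the Bernstein polynomial of $R$. Its first partial derivatives are averages of difference quotients of $R$ with step $2/L$. Its second partial derivatives are averages of second difference quotients, multiplied by a factor of at most one. All are bounded by $1/(4d)$, so $V$ is 1-Lipschitz and 1-smooth.

Actions concentrate around $(x,y)$, so $|V-R|$ and $\|\nabla V-\nabla R\|$ are $O(d/\sqrt L)$. Choose $L$ to make both at most $\varepsilon/(20d)$. Then $V$ is $\varepsilon$-dominated. Error $\sqrt\varepsilon/d^3$ for $V$ implies error at most $4\sqrt\varepsilon/d^2+0.4\varepsilon\le\sqrt\varepsilon/d$ for $f$. An episode can be simulated with one query to $f$, so Theorem 1 applies. ∎

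## B The Hard Game

### B.1 Hiding a Saddle Point

Let $\omega=\kappa/(200n)$. Fix a smooth, nondecreasing, 1-Lipschitz map $\sigma:\mathbb R\to[-1,1]$ that is the identity on $[-1+\omega,1-\omega]$ and has $|\sigma''|=O(1/\omega)$. We apply it coordinatewise. For $u=(a,a^\dagger)\in\mathbb R^{2n}$ and $w\in\mathbb R^n$, define
$$
m(u,w)=\omega^{-1}g(\sigma(a),\sigma(w))-\tfrac18\langle\sigma(a^\dagger),\sigma(w)\rangle,\qquad
\operatorname{dec}(u)=(\sigma(a),\mathcal P(8a^\dagger)),
$$
where $\mathcal P$ is projection onto $[-1,1]^n$. The function $m$ is $O^*(1)$-smooth. Let $1\le\Lambda=O^*(1)$ bound $|m|$ and $\|\nabla m\|$ for all $g$.

Call $u$ a *key* if $\operatorname{res}(\operatorname{dec}u)\le\kappa/3$. Note that $\operatorname{res}$ is $6\sqrt n$-Lipschitz.

**Lemma 1.** *If $\|u+\nabla_um(u,w)\|\le\omega$ and $\|w-\nabla_wm(u,w)\|\le\omega$, then $u$ is a key.*

**Proof.** The $a^\dagger$-coordinates of the first condition give $|a_j^\dagger|\le1/4$. Hence $\sigma'(a_j^\dagger)=1$, and the same condition gives $\|8a^\dagger-\sigma(w)\|\le8\omega$.

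Evaluate the derivatives of $g$ at $(\sigma(a),\sigma(w))$. Let $(q,\Delta)$ be either $(a_j,\partial_{a_j}g)$ or $(w_j,-\partial_{b_j}g)$. The hypotheses imply
$$
|q+\omega^{-1}\sigma'(q)\Delta|\le1/4 .
$$
This coordinate contributes $\Delta\sigma(q)+|\Delta|$ to the residual. If $|q|\le1-\omega$, then $|\Delta|\le2\omega$, so the contribution is at most $4\omega$. Otherwise $\Delta$ and $q$ have opposite signs, and the contribution is $|\Delta|(1-|\sigma(q)|)\le\omega$. Therefore
$$
\operatorname{res}(\operatorname{dec}u)\le8n\omega+48\sqrt n\,\omega\le\kappa/3. \qquad∎
$$

### B.2 A Game Whose Violations Are Hidden

Let $K$ be the smallest even integer with $K\ge(8\Lambda/\omega)^2$, and set
$$
\theta=\frac1{100\sqrt K\Lambda},\qquad\rho=\theta r,\qquad\nu=\frac{\theta\omega}4 .
$$
Split $[-2\sqrt K\Lambda,2\sqrt K\Lambda]$ into $K$ equal intervals with midpoints $\lambda_1,\dots,\lambda_K$. Every point of this range is within $\omega/4$ of some $\lambda_i$.

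Fix a smooth $\phi:\mathbb R\to[0,1]$ with $\phi=0$ on $(-\infty,\frac14]$, $\phi=1$ on $[\frac12,\infty)$ and $0\le\phi'\le8$. Fix an orthogonal matrix $J$ on $\mathbb R^{Kn}$ with $J^\top=-J$.

**The game on the sphere.** Let $\xi,\eta\in(\mathbb R^n)^K$ be unit vectors, and let $u\in(\mathbb R^{2n})^K$ have $\|u\|\le3$. Define
$$
M(\xi,u,\eta)=\theta\rho\,\phi(\langle\xi,\eta\rangle)\sum_{i=1}^Km(u_i/\rho,w_i),\qquad
w_i=\frac{\xi_i-\eta_i}\rho+\lambda_i\eta_i .
$$
Then $M$ is tame and $|M|=O^*(r)$. Its gradients in $(\xi,u)$ and in $\eta$ each have norm at most $\theta\sqrt K\Lambda+O^*(r)$, so $\|\nabla M\|\le1/10$.

Let $H(c)=\int_0^c dq/\max\{r,\sqrt{1-q^2}\}$. This function is odd, and $1\le H(1)\le\pi/2$. The spherical gradient of $H(\langle\xi,\eta\rangle)$ in $\xi$ is
$$
\Pi/\max\{r,\|\Pi\|\},\qquad \Pi=\eta-\langle\xi,\eta\rangle\xi,
$$
and symmetrically in $\eta$. Hence $H(\langle\xi,\eta\rangle)$ is tame on the product of spheres. Set
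$$
h(\xi,u;\tilde\xi,\tilde u)=H(\langle\xi,J\tilde\xi\rangle)+\psi_r(\|u\|)-\psi_r(\|\tilde u\|)+M(\xi,u,J\tilde\xi)-M(\tilde\xi,\tilde u,J\xi).
$$
Exchanging the players negates $h$. We have $|h|\le5$ and $h\ge h_--O^*(r)$, where $h_-=-H(1)-\psi_r(\|\tilde u\|)$.

**Lemma 2.** *Suppose the gradient of $h$ in $(\xi,u)$, with $\xi$ restricted to the sphere, has norm at most $\nu$. Then either $h\le h_-+O^*(r)$ or some $u_i/\rho$ is a key.*

**Proof.** Put $\eta=J\tilde\xi$ and $c=\langle\xi,\eta\rangle$. The two $M$ terms contribute at most $1/5$ to the gradient. It follows that $\|u\|<r$ and $1-c^2=\|\Pi\|^2<r^2$. If $c<0$, then $H(c)\le-H(1)+r$, and the first alternative holds.

Suppose $c>0$. Then $1-c\le r^2$ and $\|\xi-\eta\|\le2r$. Near this point the cutoff in the first $M$ term equals 1. The cutoff in the second equals 0, because $\langle\tilde\xi,J\xi\rangle=-c$.

The $u_i$-gradient of $h$ is $\theta(u_i/\rho+\nabla_um(u_i/\rho,w_i))$. So every block satisfies the first hypothesis of Lemma 1.

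Let $q_i=\nabla_wm(u_i/\rho,w_i)$ and $\mathbf d=q-(\xi-\eta)/\rho$. The spherical $\xi$-gradient of $h$ is $\theta(\mathbf d-\lambda\xi)$, where $\lambda=\langle\mathbf d,\xi\rangle$. Thus $\|\mathbf d-\lambda\xi\|\le\omega/4$. Moreover,
$$
|\lambda|\le\|q\|+(1-c)/\rho\le\sqrt K\Lambda+r/\theta\le2\sqrt K\Lambda .
$$
Choose $i$ with $|\lambda-\lambda_i|\le\omega/4$. Then
$$
q_i-w_i=\mathbf d_i-\lambda_i\eta_i=(\mathbf d_i-\lambda\xi_i)+\lambda(\xi_i-\eta_i)+(\lambda-\lambda_i)\eta_i
$$
has norm at most $\omega/2+O^*(r)\le\omega$. By Lemma 1, $u_i/\rho$ is a key. ∎

**Filling in the sphere.** Let $\mathcal Z$ consist of the triples
$$
z=(s,u,u_0)\in(\mathbb R^n)^K\times(\mathbb R^{2n})^K\times\mathbb R^{2n}
$$
whose three components each have norm at most 3. Say that $z$ *contains a key* if $u_i/\rho$ is a key for some $0\le i\le K$. Define
$$
D(q)=\begin{cases}1-r-\psi_r(q),&0\le q\le\frac12,\\ \psi_r(|q-1|),&q\ge\frac12,\end{cases}
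$$
$$
W(z)=D(\|s\|)+\psi_r(\|u_0\|)+\theta\rho\,(1-\phi(\|s\|))\,m(u_0/\rho,s_1/\rho).
$$
The two pieces of $D$ agree in value and slope at $1/2$. The last term of $W$ has size $O^*(r)$ and gradient norm at most $1/10$. Set
$$
F_0(z,\tilde z)=\phi(\|s\|)\phi(\|\tilde s\|)\,h(\hat s,u;\hat{\tilde s},\tilde u)+100\,(W(z)-W(\tilde z)),
$$
$$
U(z)=\phi(\|s\|)\big(H(1)+\psi_r(\|u\|)\big)+100\,W(z)+\delta_0 .
$$
Both functions are tame, and $F_0(\tilde z,z)=-F_0(z,\tilde z)$. Put
$$
S_0(z,\tilde z):=F_0(z,\tilde z)+U(\tilde z)=\phi(\|\tilde s\|)\big(\phi(\|s\|)h-h_-\big)+100\,W(z)+\delta_0 . \tag{1}
$$
The first two terms on the right are at least $-O^*(r)$. Also, either $\phi(\|s\|)=1$ or $D(\|s\|)\ge1/3$. We may therefore fix the constant $\delta_0=O^*(r)$ so that
$$
0\le S_0\le1000,\qquad 1\le U\le1000 .
$$

**Lemma 3.** *Let $\mu=\nu/1000$. If $z$ contains no key, then for every $\tilde z$ the min-player's first-order gap in $F_0$ is at least $\mu S_0(z,\tilde z)-O^*(r)$.*

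**Proof.** The first term of $F_0$ has radial derivative in $s$ of size at most 40. So wherever $|D'(\|s\|)|=1$, the radial derivative of $F_0$ has the sign of $D'$ and size at least $100-10-40=50$. Similarly, if $\|u_0\|\ge r$, the radial derivative in $u_0$ is at least 90. If $\|u\|\ge r$, the radial derivative in $u$ is nonnegative.

Each component of $z$ therefore has norm at most 2 or a nonnegative radial derivative. By the formula for the gap on a ball of radius 3, the first-order gap is at least $\|\nabla_zF_0\|$.

By the same bounds, $\|\nabla_zF_0\|\ge50\ge\mu S_0$ unless $\|u_0\|<r$ and one of the following two cases holds.

*Case $\|s\|<r$.* Here, with $m$ evaluated at $(u_0/\rho,s_1/\rho)$,
$$
\nabla_{u_0}F_0=100\theta\,(u_0/\rho+\nabla_um),\qquad\nabla_{s_1}F_0=-100\theta\,(s_1/\rho-\nabla_wm).
$$
Since $u_0/\rho$ is not a key, Lemma 1 gives $\|\nabla_zF_0\|\ge100\theta\omega\ge\mu S_0$.

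*Case $|\|s\|-1|<r$.* Here $\phi(\|s\|)=1$ and $W(z)=O^*(r)$, and $W$ does not depend on $(\hat s,u)$. If $h\le h_-+O^*(r)$, then (1) gives $S_0=O^*(r)$, and there is nothing to prove. Otherwise Lemma 2 gives $\|\nabla_zF_0\|\ge\phi(\|\tilde s\|)\nu/2$, while (1) gives $S_0\le10\phi(\|\tilde s\|)+O^*(r)$. ∎

### B.3 Proof of Theorem 3

**Detecting keys.** The function $\operatorname{res}\circ\operatorname{dec}$ is $48\sqrt n$-Lipschitz. Mollify the indicator of $\{\operatorname{res}\circ\operatorname{dec}\le2\kappa/3\}$ with a product kernel supported in a ball of radius $\kappa/(200\sqrt n)$. This gives a function $\chi_0:\mathbb R^{2n}\to[0,1]$ whose first and second derivatives are $O^*(1)$. It equals 1 at every key and vanishes on the open set $\{\operatorname{res}\circ\operatorname{dec}>\kappa\}$. Put
$$
\chi(z)=\sum_{i=0}^K\chi_0(u_i/\rho).
$$
Since $\|\nabla\chi\|=O^*(1/r)$, we can choose $\gamma\le r$, independent of $g$, with $1/\gamma=O^*(1/r)$ and
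$$
220\,\gamma\sup\|\nabla\chi\|\le\mu/2. \tag{2}
$$

**The secret action.** For $t\in\mathcal T$, let
$$
N(t)=\psi_\gamma(\|t\|)+\gamma/2,\qquad p(t)=2\langle e,t\rangle-N(t).
$$
The function $N$ is convex and satisfies $\|t\|\le N(t)\le\max\{\|t\|,\gamma\}$. In particular, $p<0$ outside $\mathcal C_e$. Define
$$
\tau=\psi_\gamma(p),\qquad\ell=\psi_\gamma(N-\tau-4\gamma),\qquad\beta=\psi_\gamma(p+20\gamma)-\psi_\gamma(p).
$$
Here $\tau\in[0,1]$ is the weight on the secret action, $\ell\in[0,1]$ penalizes leaving the segment from $0$ to $e$, and $\beta\in[0,20\gamma]$ is the tilt. At $t=e$ we have $\tau=1-\gamma/2$ and $\ell=0$. Write $\tilde\tau,\tilde\ell,\tilde\beta$ for the same functions of $\tilde t$, and let
$$
A=\tilde\tau+\chi(z)S_0(z,\tilde z),\qquad\tilde A=\tau+\chi(\tilde z)S_0(\tilde z,z).
$$
The game is
$$
\begin{aligned}
F={}&(1-\tau)(1-\tilde\tau)F_0(z,\tilde z)+(1-\tau)\tilde\tau\,U(z)-\tau(1-\tilde\tau)U(\tilde z)+v\tau\tilde\tau\\
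&+\ell-\tilde\ell-A\beta+\tilde A\tilde\beta .
\end{aligned}
$$
Although $\chi$ is not tame, the product $\chi\beta$ is, because $\beta$ is tame and of size $O(r)$. Hence $F$ is tame. Exchanging the players and negating $F$ gives the same game with $-v$ in place of $v$.

**Secrecy.** Let
$$
F^{\rm pub}=F_0(z,\tilde z)+\psi_\gamma(N(t)-4\gamma)-\psi_\gamma(N(\tilde t)-4\gamma).
$$
The procedure evaluates this function and its gradient. It also tests whether any of the $2K+2$ points $\operatorname{dec}(u_i/\rho)$ and $\operatorname{dec}(\tilde u_i/\rho)$ is a solution. This takes $O(K)$ queries to $g$. If none is a solution and $t,\tilde t\notin\mathcal C_e$, then $\chi(z),\chi(\tilde z),\tau,\tilde\tau$ all vanish nearby, so $F=F^{\rm pub}$ there.

**Value.** Recall that $U\ge1$. If $t=e$, then
$$
F\le-(1-\tilde\tau)+v\tilde\tau+O^*(r)\le v+O^*(r).
$$
If $\tilde t=e$, then
$$
F\ge(1-\tau)+v\tau-O^*(r).
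$$
The last expression is always at least $v-O^*(r)$, and it equals $1-O^*(r)$ when $t\notin\mathcal C_e$. This proves part 2.

**Dominance.** By symmetry it suffices to treat the min-player. Fix $(\tilde z,\tilde t)$ and put
$$
S=(1-\tilde\tau)S_0(z,\tilde z)+\tilde\tau(U(z)-v)\in[0,1001],\qquad\Delta=(1-\tau)S+\ell\ge0 .
$$
Expanding gives
$$
F=(\Delta-A\beta)+\tilde A\tilde\beta+\big[v\tilde\tau-(1-\tilde\tau)U(\tilde z)-\tilde\ell\,\big].
$$
The bracket is constant in $(z,t)$, and both tilt terms are $O^*(r)$. So the suboptimality is at most $\Delta+O^*(r)$.

The $(z,t)$-gradient of $\tilde A\tilde\beta$ is also $O^*(r)$. This uses the fact that $\chi(\tilde z)$ depends only on the opponent's variables, which is why Lemma 1 stores a copy of $\sigma(w)$ inside $u$.

Let $G_z$ and $G_t$ be the first-order gaps of $\bar F=\Delta-A\beta$ in $z$ and $t$. It remains to prove
$$
\Delta=O^*(G_z+G_t+r). \tag{3}
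$$

*Case 1: $p(t)\ge\gamma$.* Here $\nabla\beta(t)=0$. The function
$$
\bar t\mapsto\big(1+\gamma/2-p(\bar t)\big)S+\psi_\gamma\big(N(\bar t)-p(\bar t)-7\gamma/2\big)
$$
is convex. At $t$ it has value $\Delta$ and gradient $\nabla_t\bar F$, and at $e$ it has value $\gamma S/2$. Hence $G_t\ge\Delta-O(r)$, which gives (3).

*Case 2: $p(t)<\gamma$.* Here $\tau\le\gamma/2$. Differentiating gives $\nabla_t\bar F=\alpha_1\nabla N-\alpha_2\nabla p$, with nonnegative coefficients
$$
\alpha_1=\psi_\gamma'(N-\tau-4\gamma),\qquad
\alpha_2=(S+\alpha_1)\psi_\gamma'(p)+A\big(\psi_\gamma'(p+20\gamma)-\psi_\gamma'(p)\big).
$$
We first show that
$$
G_t\ge(\alpha_1+\alpha_2)/8. \tag{4}
$$
If $\|t\|\le4\gamma$, then $\alpha_1=0$ and $\langle\nabla p,e\rangle\ge1$. The feasible point $t+e/2$ then gives (4).

If $\|t\|>4\gamma$, then $\nabla N=\hat t$, and $p<\gamma$ implies $\langle e,\hat t\rangle\le5/8$. The point $t+(e-\hat t)/2$ is feasible, since its norm is at most $|\|t\|-\frac12|+\frac12\le1$. It gives
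$$
G_t\ge\tfrac12(1-\langle e,\hat t\rangle)(\alpha_1+3\alpha_2),
$$
which proves (4).

If $\|t\|\ge6\gamma$, then $\alpha_1=1$. So $G_t\ge1/8$, and (3) follows from $\Delta\le1002$.

Finally suppose $\|t\|<6\gamma$. Then $\Delta\le S+2\gamma$. Also $p\ge-18\gamma$, so $\psi_\gamma'(p+20\gamma)=1$ and $\alpha_2\ge\min\{S,A\}$. By (4), $\min\{S,A\}\le8G_t$. It therefore suffices to show
$$
S=O^*(G_z+A+r). \tag{5}
$$
Note that $S\le S_0+1001\tilde\tau$ and $\tilde\tau\le A$. If $z$ contains a key, then $A\ge S_0+\tilde\tau$, and (5) follows.

If $z$ contains no key, we use
$$
\nabla_z\bar F=\nabla_zF_0-\beta S_0\nabla\chi+O^*(\tilde\tau+r).
$$
The diameter of $\mathcal Z$ is at most 11, so Lemma 3 and (2) give
$$
G_z\ge\mu S_0-220\gamma\|\nabla\chi\|S_0-O^*(\tilde\tau+r)\ge\tfrac\mu2S_0-O^*(A+r).
$$
Since $1/\mu=O^*(1)$, this proves (5), and hence (3). ∎
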